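# Near-Optimal Consensus Thresholds for Expert-Level Private Trajectory Release

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharma et al. (2025) protect the experts behind an offline reinforcement learning (RL) dataset by releasing only trajectory prefixes that many experts are likely to produce. For $T$ trajectories and $m$ experts, their algorithm needs discrete actions, a minimum action probability $p_{\min}>0$, and a consensus of about $\sqrt T/(\varepsilon p_{\min})$ experts. We give an $(\varepsilon,\delta)$-differentially private release that needs neither assumption and has threshold $\tilde O(1/\varepsilon+T/(m\varepsilon^2))$. We prove that this threshold is optimal up to logarithmic factors. The algorithm truncates logged trajectories without access to the dynamics. At every prefix, it retains nearly all the probability mass that remains after the largest contributors to that prefix are removed. In particular, it can release complete trajectories of stochastic experts, at a cost only polylogarithmic in the horizon.

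## 1 INTRODUCTION

An offline RL dataset is often logged by many policies, called experts, whose behaviour is sensitive. Sharma et al. (2025) formalised this as expert-level differential privacy (DP). Their main theorem shows that certain prefixes of $T$ logged trajectories can be published, and then used for training without further noise. A prefix $\tau$ qualifies when

$$\mathrm{count}_\tau=\sum_{i=1}^m\prod_j\pi_i(a_j\mid s_j)$$

exceeds a noisy threshold of order

$$\frac{\sqrt{T\log(1/\delta)}}{\varepsilon}\Big(\frac1{p_{\min}}+\log\frac{TL}{\delta}\Big),\tag{1}$$

where $L$ is the horizon.

This guarantee has three limitations. The threshold grows as $\sqrt T$, however many experts there are. It is infinite for deterministic experts, and continuous actions are excluded. Finally, with at least two actions, a prefix of length $h$ has count at most $m(1-p_{\min})^h$. So prefixes longer than $\log(m)/p_{\min}$ essentially never qualify, even when all experts are identical.

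**Contributions:**

- We give a private release for arbitrary action spaces and policies, with threshold $k=\tilde O(1/\varepsilon+T/(m\varepsilon^2))$ (Theorem 5.5). Here $\tilde O$ hides logarithmic factors. For $T\le m\varepsilon$, the threshold is $\tilde O(1/\varepsilon)$.
- We replace the absolute count by a relative one: the count left after deleting its $k$ largest terms. The release retains a $1-\alpha$ fraction of this trimmed count, for any chosen $\alpha$, at all prefixes simultaneously. Released transitions follow the true dynamics.
- We prove a lower bound that matches $k$ up to logarithmic factors (Theorem 6.1).

| | Sharma et al. (2025) | This paper |
|---|---|---|
| Actions | discrete | arbitrary |
| $p_{\min}>0$ | needed for a finite threshold | not needed |
| Threshold, up to logarithms | $\sqrt T/(\varepsilon p_{\min})$ | $1/\varepsilon+T/(m\varepsilon^2)$, optimal |
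| Prefix length for identical experts | at most $\log(m)/p_{\min}$ | $L$ |

The threshold (1) can be met only when $\sqrt T/\varepsilon\lesssim m$. In that range, $T/(m\varepsilon^2)$ is smaller than $\sqrt T/\varepsilon$ by the factor $m\varepsilon/\sqrt T$.

**Our Algorithm:** We take a Poisson number of logs from each expert and cut each log at a random point. The output is then essentially a Poisson process, and sampling supplies the noise. The difficulty is to keep the cut points from revealing where one expert departs from the others. We first choose a law for the released prefixes that is insensitive to such departures, and then realise it by a backward pass over each log.

## 2 RELATED WORK

**Private Offline RL:** Sharma et al. (2025) is the closest work. We use its privacy model and its idea of releasing consensus prefixes. It lists continuous actions and the removal of $p_{\min}$ as future work. Qiao and Wang (2023) protect single trajectories in tabular and linear models.

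**Private Sampling from Ensembles:** Hot PATE (Cohen et al., 2023) privately samples one token while preserving, up to constants, probability mass shared by $O(\log(1/\delta)/\varepsilon)$ teachers. Our coverage guarantee is a prefix-level form of its transfer and relevance conditions. That paper also discusses charging teachers individually. Hot PATE, SubMix (Ginart et al., 2022) and PMixED (Flemings et al., 2024) generate sequences by invoking a private sampler for each token. We analyse whole trajectories at once and work from logs, with no simulator. Poisson sampling followed by a threshold was used for histograms by Bharadwaj and Cormode (2022).

**Heavy Nodes in Trees:** Lebeda et al. (2026) and Bao et al. (2026) find popular nodes of a tree with mild dependence on its height. There each record is one leaf, whereas an expert is a distribution over paths.

**Tools:** Our analysis uses the Lovász extension (Lovász, 1983) and an argument for martingales of bounded mean oscillation in the style of Garsia (1973). The lower bound uses fingerprinting (Bun et al., 2014; Dwork et al., 2015).

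## 3 PRELIMINARIES

### 3.1 Offline RL

States and actions lie in standard Borel spaces. The initial distribution and the transition kernel $P$ are unknown to the algorithm. Rewards are treated as part of the next state. For $0\le h\le L$, write $\tau_{1:h}=(s_1,a_1,\dots,a_h,s_{h+1})$. Each of the experts $\Pi=(\pi_1,\dots,\pi_m)$ logs $N$ independent trajectories of length $L$.

### 3.2 Differential Privacy

Two ensembles are neighbours if one is obtained by adding an expert to the other. An algorithm $\mathcal A$ is expert-level $(\varepsilon,\delta)$-DP if

$$\Pr[\mathcal A(\Pi)\in E]\le e^\varepsilon\Pr[\mathcal A(\Pi')\in E]+\delta$$

for all events $E$ and all neighbours, in either order. As in the analysis of Sharma et al., the probability includes the generation of the logs.

### 3.3 Problem Setup

Since $m$ is private, we use a public upper bound $M\ge m$ and a public sampling rate $\lambda>0$. The algorithm examines about $T=\lambda m$ trajectories. We retain the query assumption of Sharma et al.

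**Assumption 3.1.** The algorithm can evaluate the experts' action probabilities or densities. For infinite action spaces, it can also integrate over a single action.

Let $\kappa$ be a policy whose action distributions dominate those of all experts under discussion, such as their average. Write $\pi_i(a\mid s)$ for densities with respect to $\kappa$. Let $\mathbb P$ be the trajectory law of $\kappa$, and let $\mathbb E_h$ denote conditional expectation under $\mathbb P$ given $\tau_{1:h}$. The likelihoods

$$w_{i,h}=\prod_{j\le h}\pi_i(a_j\mid s_j)$$

are $\mathbb P$-martingales with $w_{i,0}=1$.

Put $W_h=\sum_iw_{i,h}$. The **trimmed count** $W_h^{(k)}$ is this sum with its $k$ largest terms deleted.

Changing $\kappa$ multiplies all the $w_{i,h}$ by a common factor. Our algorithm and guarantees are invariant under this change. For discrete actions we may therefore normalise so that $W_h=\mathrm{count}_{\tau_{1:h}}$, and then $W_h^{(k)}\ge\mathrm{count}_{\tau_{1:h}}-k$.

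To measure coverage, take all released prefixes of length at least $h$ and truncate them to length $h$. Let $\mathrm{rel}_h$ be the density, with respect to $\mathbb P$, of their expected counting measure. Publishing $\lambda$ logs per expert without privacy would give $\mathrm{rel}_h=\lambda W_h$.

Throughout, $0/0=0$, and $C,C_1,C_2$ are absolute constants.

## 4 ALGORITHM

Fix $\varepsilon\in(0,1]$ and $\delta,\alpha\in(0,1/2]$. For sufficiently large $C_1$ and $C_2$, set

$$p=\frac{2\log(L+1)}\alpha,\qquad \frac1\eta=C_1\log\frac1\delta\,\Big(\frac p\varepsilon+\frac{\lambda p^2\log(eM)}{\varepsilon^2}\Big),\qquad k=4\Big\lceil\frac{C_2}\eta\log\frac{(1+\lambda)LM}{\alpha\delta}\Big\rceil.\tag{2}$$

**Soft trimming.** For a nonnegative vector $w$ with sorted entries $w_{(1)}\ge w_{(2)}\ge\cdots$, let

$$F(w)=\sum_ib_iw_{(i)},\qquad b_i=\frac1{1+(1+\eta)^{k/2-i}}.$$

Define $X_h=F((w_{i,h})_i)$ and $X_{L+1}=0$. We will see that $X$ is a supermartingale.

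**Smoothing the cut points.** For any nonnegative supermartingale $X$ with $X_{L+1}=0$, define

$$\gamma_h=\frac{\mathbb E_hX_{h+1}}{X_h},\qquad R_0=1,\quad R_{h+1}=\big(1+(\gamma_hR_h)^p\big)^{1/p},\qquad q_h=\frac{X_h}{R_h},\qquad \nu_h=q_h-\mathbb E_hq_{h+1}.\tag{3}$$

Here $q_h$ is the target density of releases that reach length $h$, and $\nu_h$ is the target density of those that end there. Let $\nu$ be the measure on prefixes whose density at length $h$ is $\nu_h$.

The variable $X_{h+1}$ does not depend on $s_{h+2}$. Hence $\gamma_h$ is an integral over the next action alone, and (3) can be computed along a log without knowing $P$.

> **Algorithm 1 (Thin).** Input: one logged trajectory $\tau$.
> 1. Compute $W_h,q_h,\nu_h$ along $\tau$.
> 2. For $h=L,L-1,\dots,0$: with probability $\phi_h=\nu_h/(W_h-q_h+\nu_h)$, return $\tau_{1:h}$ and halt.
> 3. Return nothing.

> **Algorithm 2 (Release).**
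> 1. For each expert $i$, draw $n_i\sim\mathrm{Poi}(\lambda)$ and apply Thin to its first $\min(n_i,N)$ logs.
> 2. Output the returned prefixes as an unordered multiset, without expert labels.

For finite action spaces, each log takes time $O(L|A|m\log m)$.

## 5 PRIVACY ANALYSIS

Let $\Pi'$ be $\Pi$ with one added expert, whose likelihood is $w_h^*$. Primes denote quantities computed from $\Pi'$. Write $\mathcal P_\nu$ for the law of the Poisson process with intensity $\lambda\nu$. The four lemmas below are proved in Appendix A.

**Lemma 5.1.** The process $X$ is a supermartingale. The process $Y=X'-X-b_1w^*$ satisfies $0\le Y\le\min(\eta X,w^*)$, and $Y+\eta X$ is a supermartingale.

The last assertion is what lets us control the effect of the new expert over the whole horizon, without summing a cost over steps.

**Lemma 5.2.** We have $1\le R_h\le e^{\alpha/2}\le2$ and $\nu_h\ge0$. If $N=\infty$, the output of Algorithm 2 has law $\mathcal P_\nu$. For every $N$,

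$$\mathrm{rel}_h=\mathbb E[\min(n_1,N)]\,q_h.$$

We compare $\nu$ with $\nu'$ through the intermediate supermartingale $\tilde X=X+Y=X'-b_1w^*$. Let $\tilde\nu$ be the measure obtained from $\tilde X$ by (3).

**Lemma 5.3.** $\|\nu'-\tilde\nu\|_1\le2(L+1)^2b_1$.

**Lemma 5.4.** The measures $\nu$ and $\tilde\nu$ are equivalent. Let $\ell=\log(d\tilde\nu/d\nu)$. If $t\ge1$ and $tp\eta\le1/96$, then

$$\int\big(e^{t|\ell|}-1\big)^2\,d\nu\le Ct^2p^2\eta\log(eM).$$

A uniform bound $|\ell|\lesssim p\eta$ would give $m\eta^2$ in place of $\eta\log(eM)$, and would lead to a threshold proportional to $\sqrt T$. The saving comes from the added expert having total probability mass one.

**Theorem 5.5 (Main theorem).** Suppose Assumption 3.1 holds and $N\ge2\lambda+\log(10M/(\alpha\delta))$. Then Algorithm 2 is expert-level $(\varepsilon,\delta)$-DP. For every ensemble and every $h$, almost everywhere,

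$$(1-\alpha)\,\lambda\,W_h^{(k)}\ \le\ \mathrm{rel}_h\ \le\ \lambda W_h,\tag{4}$$

where

$$k=O\left(\log\frac1\delta\,\log\frac{(1+\lambda)LM}{\alpha\delta}\left[\frac{\log(L+1)}{\alpha\varepsilon}+\frac{\lambda\log^2(L+1)\log(eM)}{\alpha^2\varepsilon^2}\right]\right).$$

Moreover, for $h\ge1$, $\mathrm{rel}_h$ does not depend on $s_{h+1}$. Thus released transitions have next-state law $P$.

*Proof.* A Chernoff bound gives $\Pr[\mathrm{Poi}(\lambda)\ge N]\le e^{(e-1)\lambda-N}\le\alpha\delta/(10M)$.

*Coverage.* We have $\lambda\ge\mathbb E\min(n_1,N)\ge\lambda(1-\Pr[n_1\ge N])\ge(1-\alpha/4)\lambda$. Also $W_h\ge X_h\ge b_{k+1}W_h^{(k)}$, and $b_{k+1}\ge1-\alpha/4$ by (2). Lemma 5.2 now gives (4). Neither $X_h$ nor $R_h$ depends on $s_{h+1}$, which proves the final assertion.

*Privacy.* Let $\mathcal L=d\mathcal P_{\tilde\nu}/d\mathcal P_\nu$. For an output $\mathcal O$,

$$\log\mathcal L=\sum_{x\in\mathcal O}\ell(x)-\lambda\int(e^\ell-1)\,d\nu.$$

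The exponential formula for Poisson processes gives, for $|u|\ge1$,

$$\log\mathbb E_{\mathcal P_\nu}\mathcal L^u=\lambda\int\big(e^{u\ell}-1-u(e^\ell-1)\big)\,d\nu\le\lambda\int\big(e^{|u\ell|}-1\big)^2\,d\nu.$$

For the inequality, write the integrand as $(e^{u\ell}-1-u\ell)-u(e^\ell-1-\ell)$. Then use $0\le e^x-1-x\le\frac12(e^{|x|}-1)^2$ and $|u|(e^{|\ell|}-1)\le e^{|u\ell|}-1$.

Take $t=2\log(10/\delta)/\varepsilon$. By Lemma 5.4 and the choice of $\eta$, both $\mathbb E\mathcal L^{t+1}$ and $\mathbb E\mathcal L^{-t}$ are at most $10/\delta$. Markov's inequality gives

$$\mathcal P_{\tilde\nu}(\mathcal L>e^\varepsilon)\le e^{-t\varepsilon}\,\mathbb E\mathcal L^{t+1}\le\frac\delta{10},\qquad \mathcal P_\nu(\mathcal L<e^{-\varepsilon})\le e^{-t\varepsilon}\,\mathbb E\mathcal L^{-t}\le\frac\delta{10}.$$

So $\mathcal P_\nu$ and $\mathcal P_{\tilde\nu}$ satisfy the $(\varepsilon,\delta/10)$-DP inequalities in both directions.

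By Lemma 5.3 and the choice of $k$,

$$\mathrm{TV}(\mathcal P_{\nu'},\mathcal P_{\tilde\nu})\le\lambda\|\nu'-\tilde\nu\|_1\le\delta/10.$$

Capping the $n_i$ at $N$ changes each output law by at most $\delta/10$ in total variation. The total additive error in either direction is at most $(2e^\varepsilon+2)\delta/10<\delta$. ∎

For discrete actions, every prefix with count at least $k/\alpha$ therefore retains at least a $1-2\alpha$ fraction of its sampled mass. This is the direct comparison with (1).

The condition on $N$ ensures that fresh logs are available. It can be removed at the cost of a constant factor in the largest permitted sampling rate.

**Proposition 5.6.** For any $N\ge1$ and $\lambda\le N/8$, a variant of Algorithm 2 is $(\varepsilon,\delta)$-DP. Its output is within total variation distance $\delta/10$ of $\mathcal P_\nu$, and $\mathcal P_\nu$ satisfies (4).

The proof is in Appendix A.5. We next record what (4) gives a learner.

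**Corollary 5.7.** In the setting of Theorem 5.5, let $\pi$ be any policy, with likelihood $w_{\pi,h}$. Let $\Delta_i$ be the total variation distance between the trajectory laws of $\pi_i$ and $\pi$.

1. The expected number of complete trajectories released is at least $(1-\alpha)\lambda\big(\sum_i(1-\Delta_i)-k\big)$.
2. Suppose that at each prefix at least $n>k$ experts satisfy $w_{i,h}\ge w_{\pi,h}/B$. These experts may depend on the prefix. Then the expected counting measure of released step-$h$ transitions dominates $(1-\alpha)\lambda(n-k)/B$ times the step-$h$ occupancy measure of $\pi$.

*Proof.* For part 1, integrate $W_L^{(k)}\ge\sum_i\min(w_{i,L},w_{\pi,L})-kw_{\pi,L}$. For part 2, use $W_h^{(k)}\ge(n-k)w_{\pi,h}/B$. ∎

Part 2 is a single-policy coverage condition of the kind used to analyse pessimistic offline RL.

**Note on the Training Pipeline:** Any learner can use the release at no further privacy cost. One may also reserve separate logs from each expert for expert-level $(\varepsilon_2,\delta_2)$-DP gradient training. Adaptive composition then makes the pipeline $(\varepsilon+\varepsilon_2,\delta+\delta_2)$-DP. We use separate logs because the first guarantee averages over the logs it consumes.

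## 6 LOWER BOUND

The threshold is nearly optimal even with one step, two actions and $p_{\min}=1/8$. The coverage requirement below is weaker than (4).

**Theorem 6.1.** Let $L=1$, $A=\{\pm1\}$, $\varepsilon\le1$, $0<\lambda\le N$ and $0<\delta\le(\lambda/(128MN))^2$. Let the initial state be uniform on $d\ge MN^2/\lambda$ states, and let $k\ge1$ be an integer.

Suppose an expert-level $(\varepsilon,\delta)$-DP algorithm, with full access to the policies, outputs a sub-multiset of the logs. Suppose that for all ensembles of at most $M$ experts with $p_{\min}\ge1/8$, the number $n_{s,a}$ of released copies of $(s,a)$ satisfies

$$\frac\lambda{2d}\big(\mathrm{count}_{s,a}-k\big)\le\mathbb En_{s,a}\le\frac\lambda d\,\mathrm{count}_{s,a}.$$

Then

$$k=\Omega\left(\min\Big\{M,\ \frac{\log(1/\delta)}\varepsilon+\frac\lambda{\varepsilon^2}\Big\}\right).$$

The proof is in Appendix A.6. One can pad its instances with experts who always take a third action, so the obstruction also occurs in arbitrarily large ensembles with the same rate $\lambda=T/m$.

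## 7 CONCLUSION

For polynomially small $\delta$, the consensus needed to release logged prefixes is $\tilde\Theta(1/\varepsilon+T/(m\varepsilon^2))$. This holds without discrete actions or a minimum action probability.

The exact logarithmic factors remain open. Our constants are not optimised, and for small $T$ these factors can make our threshold larger than (1). We report no experiments. Query access to the experts is still required.

## A Theorem Proofs

### A.1 Proof of Lemma 5.1

We use the following result of Lovász (1983). If $\psi$ is a supermodular set function with $\psi(\emptyset)=0$, then $w\mapsto\int_0^\infty\psi(\{i:w_i>x\})\,dx$ is concave on the nonnegative orthant. Supermodularity means that all mixed second differences are nonnegative.

Put $c_i=b_{i+1}-b_i>0$. Extend $b_i$ to a logistic function $b$ of a real argument. Both $\log b$ and $\log b'$ are $\log(1+\eta)$-Lipschitz, so

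$$c_i\le\eta b_i,\qquad c_{i+1}\ge(1-\eta)c_i.$$

Let $f(n)=\sum_{i\le n}b_i$ and $n(x)=|\{i:w_i>x\}|$. Then $F(w)=\int_0^\infty f(n(x))\,dx$. Since $f$ is convex, $F$ is concave. By Jensen's inequality, $X$ is a supermartingale.

At each prefix,

$$Y=\int_0^{w^*}\big(b_{n(x)+1}-b_1\big)\,dx.$$

The integrand lies in $[0,1]$ and is at most $\eta f(n(x))$. This proves the bounds on $Y$.

Finally, $Y+\eta X$ is the extension of the set function

$$\psi(S)=\eta f(n)+\mathbf 1\{*\in S\}(b_{n+1}-b_1),\qquad n=|S\setminus\{*\}|.$$

Its mixed second difference in $*$ and an old expert is $c_{n+1}$. For two old experts, it is $\eta c_{n+1}$ if $*\notin S$, and $c_{n+2}-(1-\eta)c_{n+1}$ if $*\in S$. All three are nonnegative, so Jensen's inequality applies again. ∎

### A.2 Proof of Lemma 5.2

Unrolling (3) gives

$$R_h^p=\sum_{j=0}^h\prod_{l=j}^{h-1}\gamma_l^p.\tag{5}$$

Since $\gamma_l\in[0,1]$, we get $1\le R_h\le(L+1)^{1/p}=e^{\alpha/2}$ for $h\le L$. Since $R_{h+1}$ is determined by $\tau_{1:h}$,

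$$\nu_h=\frac{X_h}{R_h}\,g(\gamma_hR_h),\qquad g(y)=1-\frac y{(1+y^p)^{1/p}}>0.\tag{6}$$

Thus $\nu_h\ge0$. Together with $q_h\le W_h$, this shows $\phi_h\in[0,1]$.

Let $B_h=\prod_{l=h}^L(1-\phi_l)$ and $B_{L+1}=1$. We claim that

$$\mathbb E_h[W_LB_{h+1}]=W_h-q_h+\nu_h.$$

For $h=L$ this holds because $\nu_L=q_L$. If it holds at $h$, multiplying by $1-\phi_h$ gives $\mathbb E_h[W_LB_h]=W_h-q_h$. Applying $\mathbb E_{h-1}$ gives the claim at $h-1$.

One log from each expert has total density $W_L$. After thinning, the total density of outputs of length $h$ is $\phi_h\mathbb E_h[W_LB_{h+1}]=\nu_h$. Since $\sum_{l\ge h}\mathbb E_h\nu_l=q_h$, the formula for $\mathrm{rel}_h$ follows.

For $N=\infty$, the selected logs form a Poisson process with density $\lambda W_L$. Independent marking and mapping turn it into $\mathcal P_\nu$. ∎

### A.3 Proof of Lemma 5.3

By (5), $R_h$ is the $\ell_p$ norm of $h+1$ products of numbers in $[0,1]$. Hence

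$$|R_h'-\tilde R_h|\le2\sum_{l<h}|\gamma_l'-\tilde\gamma_l|.$$

As both quantities are at least one,

$$|q_h'-\tilde q_h|\le b_1w_h^*+2\tilde X_h\sum_{l<h}|\gamma_l'-\tilde\gamma_l|.$$

For $l<L$, the martingale property of $w^*$ gives $\tilde X_l(\gamma_l'-\tilde\gamma_l)=(1-\gamma_l')b_1w_l^*$. Also $\mathbb E_l\tilde X_h\le\tilde X_l$. Therefore $\mathbb E|q_h'-\tilde q_h|\le(1+2h)b_1$, and

$$\|\nu'-\tilde\nu\|_1\le2\sum_h\mathbb E|q_h'-\tilde q_h|\le2(L+1)^2b_1.\qquad∎$$

### A.4 Proof of Lemma 5.4

Since $X\le\tilde X\le(1+\eta)X$, equation (6) shows that the measures are equivalent. We may assume $X_0>0$. Set $Y_{L+1}=0$, and write $\bar X_h=\mathbb E_hX_{h+1}$ and $\bar Y_h=\mathbb E_hY_{h+1}$. Define

$$U_h=\frac{Y_h}{X_h},\qquad\bar U_h=\frac{\bar Y_h}{\bar X_h},\qquad Z_h=\prod_{l<h}\frac{1+U_{l+1}}{1+\bar U_l},$$

$$\Lambda_h=\max_{l\le h}|\log Z_l|,\qquad\Theta_h=\max_{l\le h}\min\Big(\eta,\frac{w_l^*}{X_l}\Big).$$

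A term with $X_l=0$ is taken to be zero in the last maximum. We have $U_h,\bar U_h\in[0,\eta]$ and $U_h\le\Theta_h$.

**Step 1: a pathwise bound.** On $\{X_h>0\}$, all earlier $X_l$ and $\gamma_l$ are positive almost surely. Telescoping gives

$$\prod_{l=j}^{h-1}\frac{\tilde\gamma_l}{\gamma_l}=\frac{1+U_h}{1+U_j}\cdot\frac{Z_j}{Z_h}.$$

By (5), $\rho:=|\log(\tilde R_h/R_h)|\le\Theta_h+2\Lambda_h$.

Both $\bar Y_h$ and $Y_h$ lie in $[0,X_h\Theta_h]$. Hence

$$|\tilde\gamma_h-\gamma_h|=\frac{|\bar Y_h-\gamma_hY_h|}{\tilde X_h}\le\Theta_h.$$

Since $R_h,\tilde R_h\le2$, it follows that $|\tilde\gamma_h\tilde R_h-\gamma_hR_h|\le2\Theta_h+2\rho$.

With $z=1/(1+y^p)$, we have $g(y)=1-(1-z)^{1/p}\ge z/p$ and $|g'(y)|=z^{1+1/p}\le z$. So $\log g$ is $p$-Lipschitz. Equation (6) now gives, at length $h$,

$$|\ell|\le(1+2p)(\Theta_h+\rho)\le6p(\Theta_h+\Lambda_h).\tag{7}$$

**Step 2: changing the measure.** Let $\mu$ be the measure on prefixes with density $\mu_h=X_h-\bar X_h$ at length $h$. Its total mass is $X_0\le M$. For a nonnegative, nondecreasing adapted process $\Phi$, with $\Phi_{-1}=0$, summation by parts gives

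$$\int\Phi\,d\nu=\sum_h\mathbb E[q_h(\Phi_h-\Phi_{h-1})]\le\sum_h\mathbb E[X_h(\Phi_h-\Phi_{h-1})]=\int\Phi\,d\mu.$$

Put $\beta=6pt$, so that $\beta\ge1$ and $\beta\eta\le1/16$. Then $e^{\beta(\Theta+\Lambda)}-1\le2(e^{\beta\Lambda}-1)+2\beta\Theta$. With (7), this yields

$$\int(e^{t|\ell|}-1)^2\,d\nu\le8\int(e^{\beta\Lambda}-1)^2\,d\mu+8\beta^2\int\Theta^2\,d\mu.\tag{8}$$

For $0<u<\eta$, let $\sigma_u$ be the first time that $\Theta_h>u$. At that time $X\le w^*/u$. Optional stopping gives

$$\mu\{\Theta>u\}=\mathbb E[X_{\sigma_u};\,\sigma_u\le L]\le\min(M,1/u).\tag{9}$$

Consequently $\int\Theta^2\,d\mu\le2\eta$.

**Step 3: quadratic variation.** Let $v_l=\mathbb E_l[X_{l+1}(U_{l+1}-\bar U_l)^2]$. We claim that

$$\sum_{l\ge h}\mathbb E_hv_l\le4\eta^2X_h,\qquad\sum_l\mathbb Ev_l\le4\eta\log(eM).\tag{10}$$

The number $\bar U_l$ is the $X_{l+1}$-weighted conditional mean of $U_{l+1}$. Replacing it by $U_l$ can only increase $v_l$. Expanding the square gives

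$$v_l\le\mathbb E_l[X_{l+1}U_{l+1}^2]-X_lU_l^2+2U_l(Y_l-\bar Y_l)-U_l^2(X_l-\bar X_l).$$

Let $G=Y+\eta X\le2\eta X$ and $J_l=G_l-\mathbb E_lG_{l+1}$. Lemma 5.1 gives $J_l\ge0$ and $Y_l-\bar Y_l\le J_l$. Telescoping and dropping nonpositive terms, we obtain

$$\sum_{l\ge h}\mathbb E_hv_l\le2\sum_{l\ge h}\mathbb E_h[U_lJ_l].$$

The right side is at most $2\eta G_h\le4\eta^2X_h$, which proves the first claim.

For the second, use $U_l\le\int_0^\eta\mathbf 1\{\sigma_u\le l\}\,du$ and (9):

$$\sum_l\mathbb E[U_lJ_l]\le\int_0^\eta\mathbb E[G_{\sigma_u};\,\sigma_u\le L]\,du\le2\eta\int_0^\eta\min(M,1/u)\,du\le2\eta\log(eM).$$

**Step 4: exponential moments.** Draw a prefix from $\mathbb Q=\mu/X_0$ and call its length $H$. Let $\mathcal G_h$ be generated by $\tau_{1:\min(h,H)}$. Given $\mathcal G_h$, on $\{H\ge h\}$, the prefix ends with probability $1-\gamma_h$. It continues with sub-probability density $X_{h+1}/X_h$ relative to $\mathbb P$.

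Freeze $Z$ at time $H$. Then $Z_{h+1}=Z_h(1+\xi_h)$, where

$$\xi_h=\mathbf 1\{H>h\}\,\frac{U_{h+1}-\bar U_h}{1+\bar U_h}.$$

Under $\mathbb Q$, $\xi_h$ has conditional mean zero and $|\xi_h|\le\eta$. Its conditional variance is at most $\hat v_h:=\mathbf 1\{H\ge h\}v_h/X_h$. By (10),

$$\mathbb E^{\mathbb Q}\Big[\sum_{l\ge h}\hat v_l\,\Big|\,\mathcal G_h\Big]\le4\eta^2,\qquad X_0\,\mathbb E^{\mathbb Q}\sum_l\hat v_l\le4\eta\log(eM).\tag{11}$$

Fix $c\in\{\beta,-\beta\}$ and put $D_h=\max_{l\le h}(Z_l^c-1)_+$. These variables are bounded, and $Z^c$ is a submartingale by convexity. Since $\beta\eta\le1/16$, Taylor's theorem gives

$$(1+x)^{2c}\le1+2cx+4\beta^2x^2\qquad\text{for }|x|\le\eta.$$

Use Doob's $L^2$ inequality, then $\mathbb E^{\mathbb Q}Z_L^c\ge1$, and finally $Z_l^{2c}\le2(1+D_l^2)$:

$$\mathbb E^{\mathbb Q}D_L^2\le4\big(\mathbb E^{\mathbb Q}Z_L^{2c}-1\big)\le16\beta^2\,\mathbb E^{\mathbb Q}\sum_lZ_l^{2c}\hat v_l\le32\beta^2\,\mathbb E^{\mathbb Q}\sum_l(1+D_l^2)\hat v_l.$$

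Since $D$ is nondecreasing and $D_0=0$, (11) gives

$$\mathbb E^{\mathbb Q}\sum_lD_l^2\hat v_l=\mathbb E^{\mathbb Q}\sum_{j\ge1}(D_j^2-D_{j-1}^2)\sum_{l\ge j}\hat v_l\le4\eta^2\,\mathbb E^{\mathbb Q}D_L^2.$$

As $128\beta^2\eta^2\le1/2$, this term can be absorbed on the left. We conclude that

$$X_0\,\mathbb E^{\mathbb Q}D_L^2\le256\beta^2\eta\log(eM).$$

The quantity $e^{\beta\Lambda_H}-1$ is the larger of the two variables $D_L$, for $c=\pm\beta$. Substituting into (8) proves the lemma. ∎

### A.5 Proof of Proposition 5.6

Shuffle all $mN$ logs, draw $n\sim\mathrm{Poi}(2\lambda m)$, and process the first $\min(n,\lfloor mN/2\rfloor)$ logs.

When processing a log, let $V_h$ be $2m$ times the average of $w_{i,h}$ over the owners of all unprocessed logs, including the current one. Given the past, the current log has density $V_L/(2m)$. Put

$$q_h^\circ=q_h\min_{l\le h}\min(1,V_l/q_l),\qquad\nu_h^\circ=q_h^\circ-\mathbb E_hq_{h+1}^\circ.$$

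Then $q^\circ$ is a supermartingale bounded by $V$. Run Thin with $(V,q^\circ,\nu^\circ)$ in place of $(W,q,\nu)$. By the calculation in A.2, its output has conditional sub-probability law $\nu^\circ/(2m)$. If this law were always $\nu/(2m)$ and there were no cap on $n$, the release would have law $\mathcal P_\nu$.

Let $j=k/4$. Fix a prefix with $W_h^{(j)}>0$, and let $x$ be its $j$-th largest likelihood. Then

$$\sum_i\min(w_{i,h},x)\ge\max\big(jx,W_h^{(j)}\big).$$

The unprocessed logs form a uniformly random subset containing at least half the logs. Over this subset, the sum of the values $\min(w_{i,h},x)/x\in[0,1]$ has mean at least $j/2$. The multiplicative Chernoff bound holds for sampling without replacement (Hoeffding, 1963), so this sum is at least half its mean except with probability $e^{-j/16}$. Outside that event, $V_h\ge W_h^{(j)}$.

Put $\zeta=b_j+e^{-j/16}$. Since $q_h\le W_h^{(j)}+b_jW_h$, averaging also over the shuffle gives $\mathbb E(q_h-V_h)_+\le m\zeta$. Because $q$ is a supermartingale,

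$$\mathbb E(q_h-q_h^\circ)\le\sum_{l\le h}\mathbb E(q_l-V_l)_+\le(L+1)m\zeta.$$

Each processed log thus contributes expected total variation error at most $(L+1)^2\zeta$. Coupling the logs sequentially gives total error at most $2\lambda M(L+1)^2\zeta$.

If $m\ge j$, the cap on $n$ binds with probability at most $e^{-mN/12}\le e^{-j/12}$. If $m<j$, the ideal release is nonempty with probability at most $\lambda X_0\le\lambda Mb_j$, which bounds the effect of the cap.

By (2), these errors sum to at most $\delta/10$. The privacy proof of Theorem 5.5 now applies unchanged. ∎

### A.6 Proof of Theorem 6.1

Assume $m:=8k\le M$, since otherwise there is nothing to prove.

**The term $\log(1/\delta)/\varepsilon$.** For any admissible ensemble of $m$ experts, the expected output size is at least $\lambda(m-2k)/2=3\lambda m/8$. The size is at most $mN$, so the output is nonempty with probability at least $3\lambda/(8N)$.

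With no experts, the output is empty. Group privacy gives $3\lambda/(8N)\le me^{m\varepsilon}\delta$. The hypothesis on $\delta$ then gives $e^{m\varepsilon}\ge\delta^{-1/2}$.

**The term $\lambda/\varepsilon^2$.** Draw independent $\theta_s$ uniformly from $[-1,1]$. Given these, draw independent signs $x_{i,s}$ with mean $\theta_s$. Define

$$\pi_i(a\mid s)=\tfrac12\big(1+\tfrac34ax_{i,s}\big),\qquad y_s=n_{s,1}-n_{s,-1},\qquad\Gamma_i=\sum_sy_s(x_{i,s}-\theta_s).$$

The function $f_s(\theta)=\mathbb E[y_s\mid\theta_s=\theta]$ is a polynomial. Differentiating the product law of the signs gives

$$\mathbb E\Big[y_s\sum_i(x_{i,s}-\theta)\,\Big|\,\theta_s=\theta\Big]=(1-\theta^2)f_s'(\theta).$$

The coverage hypothesis gives

$$\operatorname{sign}(\theta)f_s(\theta)\ge\frac{\lambda m}{16d}\big(9|\theta|-5\big)\qquad(\theta\ne0).$$

Integration by parts therefore yields

$$\sum_i\mathbb E\Gamma_i=\sum_s\int_{-1}^1\theta f_s(\theta)\,d\theta\ge\frac{\lambda m}{16}.$$

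Fix $i$ with $\mathbb E\Gamma_i\ge\lambda/16$. Let $y^0$ and $\Gamma_i^0$ be the corresponding quantities when the algorithm runs without expert $i$. Given $\theta$, that output is independent of $x_i$. Hence $\mathbb E\Gamma_i^0=0$ and

$$\mathbb E(\Gamma_i^0)^2\le\mathbb E\sum_s(y_s^0)^2\le\lambda m+\frac{(mN)^2}d\le2\lambda m.$$

The middle bound is the expected output size plus the expected number of ordered pairs of logs sharing a state.

Both scores have absolute value at most $2mN$. Apply DP to their positive and negative parts, conditionally on $(x,\theta)$:

$$\frac\lambda{16}\le(e^\varepsilon-1)\,\mathbb E|\Gamma_i^0|+4\delta mN\le2\varepsilon\sqrt{2\lambda m}+\frac\lambda{32}.$$

Thus $8k=m\ge\lambda/(8192\,\varepsilon^2)$. Combining the two bounds proves the theorem. ∎
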